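# Hardness Results for Hill Climbing in Bayesian Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill climbing learns a Bayesian network by adding, deleting or reversing one arc at a time until the score can no longer be improved. It is the usual response to the NP-hardness of finding an optimal network. We determine how hard it is, in the worst case, to reach the local optimum that it settles for.

*Results:* Finding a locally optimal network is PLS-complete for every bound $k\ge3$ on the number of parents. Hill climbing can need exponentially many steps even on super-structures of bounded degree and treewidth, where a global optimum can be found in linear time. The hardness does not depend on artificial score tables. The problem remains PLS-complete for the Gaussian BIC score of an explicitly given data table. There are tables with $n$ variables and polynomial size on which greedy hill climbing, started from the empty network, makes $2^{\Omega(n)}$ steps. Computing the network that it returns is PSPACE-hard.

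*Keywords:* Bayesian structure learning, hill climbing, local search, PLS-completeness, BIC

## 1 Introduction

Score-based structure learning asks for a directed acyclic graph (DAG) that best explains a data set. The problem is NP-hard (Chickering 1996), even in the large-sample limit (Chickering, Heckerman, & Meek 2004). In practice one therefore often uses *hill climbing*, which applies score-improving arc additions, deletions and reversals as long as any exist (Heckerman, Geiger, & Chickering 1995).

The cost of one step of local search is well studied. Ordyniak and Szeider (2010) show that finding an improvement by $r$ simultaneous arc changes is W[1]-hard in $r$. Grüttemeier, Komusiewicz, and Morawietz (2021) treat the analogous question for topological orderings. Much less is known about the number of steps. The running time analysis of Scutari, Vitolo, and Tucker (2019) is polynomial, but it assumes that arcs are removed or reversed only a negligible number of times. To our knowledge it has been open whether hill climbing stops after polynomially many steps, and whether any algorithm finds a local optimum in polynomial time.

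We answer the first question in the negative. The answer to the second is also negative, unless every problem in the class PLS of local search problems can be solved in polynomial time. For explicitly given local scores we prove the following.

(1) Finding a locally optimal DAG with at most $k$ parents per node is PLS-complete for every $k\ge3$.

(2) There are instances and initial DAGs from which every run of hill climbing has exponential length, although the super-structure (the graph of permitted adjacencies) has bounded degree and bounded treewidth.

On the instances in (2), the exact algorithm of Ordyniak and Szeider (2010) finds a global optimum in linear time. Result (1) needs both addition and reversal: if either is unavailable, a local optimum can be found in polynomial time.

Scores computed from data are far from arbitrary. For instance, BIC gives the same value to Markov equivalent DAGs. Moreover, the search normally starts from the empty DAG and takes a best step each time. Neither fact helps in the worst case.

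(3) Finding a locally optimal DAG for the Gaussian BIC score of a given data table is PLS-complete.

(4) On some tables with $n$ variables and polynomial size, greedy hill climbing from the empty DAG makes $2^{\Omega(n)}$ steps, however ties are broken. Computing its output is PSPACE-hard.

We reduce from local Max-Cut. The main obstacle is that the direction of an arc is visible to only two local scores, whereas moving a vertex across a cut affects all its edges at once. One move must therefore be spread over many reversals. Each of them must improve the score, and no unfinished or inconsistent state may be locally optimal. Computing by edge reversals is familiar from constraint logic (Hearn & Demaine 2005). Gates with geometrically decreasing weights, and locks, are standard in PLS-reductions (Schäffer & Yannakakis 1991; Skopalik & Vöcking 2008).

## 2 Preliminaries

### 2.1 Graphs

We write $N_G(v)$ for the set of neighbors of $v$ in a graph $G$, and $P_D(v)$ for the set of parents of $v$ in a digraph $D$. The *skeleton* of $D$ is its underlying undirected graph. An *orientation* of $G$ gives each edge of $G$ one direction. Two non-adjacent nodes of a DAG can always be joined in at least one direction without creating a directed cycle.

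### 2.2 Complexity of Local Search

A local search problem specifies, for each instance, feasible solutions of polynomial size, an integer objective and a neighborhood relation. It belongs to PLS if an initial solution, the objective, and a better neighbor (when there is one) can be computed in polynomial time (Johnson, Papadimitriou, & Yannakakis 1988). A *PLS-reduction* maps instances to instances, and maps every local optimum of the new instance back to a local optimum of the old one, both in polynomial time. A *run* is a sequence of strictly improving steps that ends in a local optimum.

### 2.3 Local Max-Cut

Let $H=(W,F)$ be a graph with integer edge weights $w_e$. A *cut* is a map $\sigma:W\to\{0,1\}$. Its value is the total weight of the edges whose ends have different values. A vertex is *unhappy* if flipping its value increases the value of the cut, and a step flips an unhappy vertex. We use three known results.

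**(M1)** Finding a cut without unhappy vertices is PLS-complete on graphs of maximum degree five (Elsässer & Tscheuschner 2011).

**(M2)** There are graphs of maximum degree four, with weights of polynomial length, and cuts from which every run has length $2^{\Omega(|W|)}$ (Monien & Tscheuschner 2010; Michel & Scott 2023). The graphs of Michel and Scott are chains of blocks of constant size, so they have bounded treewidth.

**(M3)** Given a graph of maximum degree four and a cut, it is PSPACE-hard to compute the last cut of some run starting there (Tscheuschner 2012).

## 3 Structure Learning by Local Search

A *local score function* $f$ gives a DAG $D$ the score $\sum_v f(v,P_D(v))$. Given a graph $S$, the *super-structure*, and a bound $k$, a DAG is *feasible* if its skeleton is a spanning subgraph of $S$ and every node has at most $k$ parents. The operations ADD, DEL and REV add, delete and reverse one arc. An operation is *allowed* if its result is feasible, and *improving* if it is allowed and strictly increases the score. *Greedy hill climbing* always applies an improving operation of largest gain.

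For fixed $k$ and $\mathbb O\subseteq\{\text{ADD},\text{DEL},\text{REV}\}$, our first problem is the following.

> $\mathbb O$-LOCALLY OPTIMAL NETWORK
>
> *Instance:* A graph $S$ and rational scores $f(v,P)$ for all nodes $v$ and all $P\subseteq N_S(v)$ with $|P|\le k$.
>
> *Task:* Find a feasible DAG with no improving operation from $\mathbb O$.

In the second problem the scores come from a table with $N$ rows and one column per node. If $\Sigma$ is its sample covariance matrix, the *Gaussian BIC score* is, up to an additive constant,

$$\mathrm{BIC}(v,P)=-\frac N2\ln\left(\Sigma_{vv}-\Sigma_{vP}\Sigma_{PP}^{-1}\Sigma_{Pv}\right)-\frac{|P|}2\ln N .$$

Here the super-structure is complete, and we also admit $k=\infty$.

> BIC-LOCALLY OPTIMAL NETWORK
>
> *Instance:* A table of rational numbers, listed row by row, with nonsingular $\Sigma$.
>
> *Task:* Find a feasible DAG with no improving addition, deletion or reversal.

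Both problems are in PLS. For the second, the exponential of twice the score is a rational number of polynomial length. Scaling and rounding it gives an integer objective that orders the DAGs in the same way.

**Proposition 1.** $\mathbb O$-LOCALLY OPTIMAL NETWORK *can be solved in polynomial time if $k=1$, if* ADD $\notin\mathbb O$*, or if* REV $\notin\mathbb O$.

*Proof.* For $k=1$ take an optimum branching (Edmonds 1967). Without ADD take the empty DAG. Without REV, start from the empty DAG and give each node in turn a best parent set among those that keep the DAG feasible. Later turns only add arcs. So every parent set available to a node at the end was available at its turn, and no addition or deletion is improving. □

## 4 Hardness for Explicit Scores

**Theorem 1.** *Let $k\ge3$, and let $\mathbb O$ contain* ADD *and* REV.

1. $\mathbb O$-LOCALLY OPTIMAL NETWORK *is PLS-complete, even for super-structures of bounded degree.*
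2. *There are instances with $n$ nodes and super-structures of bounded degree and treewidth, together with initial DAGs from which every run has length $2^{\Omega(n)}$.*
3. *Computing the last DAG of some run from a given DAG is PSPACE-hard.*

**Corollary 1.** *With all three operations, the two hardness results and the exponential bound also hold for complete super-structures.*

*Proof.* Use the scores $f(v,P\cap N_S(v))-|P\setminus N_S(v)|$. Deleting an arc outside $S$ is always improving, and adding one never is. □

To prove the theorem, fix a Max-Cut instance $H$ with all degrees between one and five, and a linear order on $W$. We speak of *vertices* of $H$ and *nodes* of the network.

A vertex is *selected* if it is unhappy and has no smaller unhappy neighbor. Selected vertices are pairwise non-adjacent, and a cut is locally optimal exactly if no vertex is selected. A *rule* of $x$ is a pair $\tau=(x,\alpha)$, where $\alpha$ assigns values to the vertices within distance two of $x$ in such a way that $x$ is selected. The rule *matches* the cuts that extend $\alpha$. Each vertex has a bounded number of rules.

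### 4.1 The Super-Structure

We construct a graph $G$ in which each edge has a designated end, its *home*. In an orientation, an edge has *bit* 0 if it points to its home and bit 1 otherwise. To *lower* or *raise* an edge is to reverse it so that its bit becomes 0 or 1, respectively.

**Sliders.** A slider is a path through *port nodes* $v_1,\dots,v_m$, with ends $v_1$ and $v_m$. Consecutive port nodes are joined by a *segment* $v_i,u_1,\dots,u_5,v_{i+1}$, whose five new nodes are called *spacers*. The home of a segment edge is its end among $u_1,u_3,u_5$. The four edges between spacers are *inner*, and the other two are *outer*. Each $v_i$ is the home of one further edge, its *port*, which leads out of the slider.

The *chain* $e_1,\dots,e_\ell$ lists the port of $v_1$, the edges of the first segment in order, the port of $v_2$, and so on. The slider is *sorted*, at *position* $j$, if the bits of its chain read $1^j0^{\ell-j}$. If $0<j<\ell$, the common node of $e_j$ and $e_{j+1}$ is the *front*. In a sorted slider, each node has at most two parents along the chain.

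The graph $G$ has four parts.

1. Each $e\in F$ has an *edge node*.
2. Each vertex $x$ has a *vertex slider* $X_x$. It has one port to the edge node of each edge at $x$, followed by a last port, the *read port*. An orientation $D$ defines a cut $\sigma_D$, where $\sigma_D(x)$ is the bit of this read port.
3. Each rule $\tau=(x,\alpha)$ has a *rule slider* $T_\tau$. Its first ports are *locks*, one to the edge node of each edge at $x$. Its remaining ports are *claims*, one to each node of $X_x$. They list these nodes from last to first if $\alpha(x)=0$, and from first to last if $\alpha(x)=1$.
4. A *circuit* takes the read ports as inputs. It sends to each node of each $T_\tau$ one output, a *veto*, whose Boolean value is 1 exactly if $\tau$ does not match the cut.

The *direction* of $\tau$ is that of increasing position in $X_x$ if $\alpha(x)=0$, and that of decreasing position otherwise. The order of the ports gives:

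**(★)** If $T_\tau$ is sorted and its claim at $v$ has bit 1, then so do all its locks, and all its claims at nodes beyond $v$ in the direction of $\tau$.

The circuit consists of NOR gates with at most two outputs each. For every vertex, a tree of one-input gates distributes its value and the negation of its value. For every rule, one gate combines the relevant literals and another tree distributes the veto. Each gate is a node of $G$.

We replace every connection of the circuit by a *wire*. This is a path of five edges through four new one-input gates, called *inverters*. Read ports are first edges of wires, and vetoes are last edges. The home of a wire edge is its end nearer to the start of the wire. We regard a veto as the only *input* of its slider node.

The graph $G$ has $O(|W|)$ nodes and bounded degree, and the circuit has bounded depth.

**Lemma 1** (cycles). *Let $C$ be a cycle of $G$.*

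1. *$C$ contains every wire in which it has an edge.*
2. *If $C$ has no wire edge, it contains every segment of a rule slider in which it has an edge. If it uses a lock or a claim, it contains such a segment.*
3. *If $C$ has no wire edge and avoids the rule sliders, the same holds for the segments and ports of vertex sliders.*

*In particular, $C$ contains a wire or a segment, so $G$ has girth at least five.*

*Proof.* Inverters have degree two. Once the excluded edges are removed, the spacers in question have degree two, and a port node has only segment edges besides its port. Every edge of $G$ belongs to a wire or a chain. □

A wire or segment is *blocked* if one of its internal nodes is entered by both or by neither of its two edges on that path. A directed cycle cannot contain a blocked path. A segment is blocked whenever two consecutive edges have equal bits.

### 4.2 The Scores

A set $P\subseteq N_G(v)$ determines bits for the edges at $v$, if we read the edges from $P$ as entering $v$ and the others as leaving $v$. All quantities at $v$ are defined from these bits. They therefore make sense even if some edges are missing from the DAG.

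**Penalties.** There are four classes of penalties $Q^1_v,\dots,Q^4_v$, equal to zero where they are not defined below. For a slider node $v$, let $b_j$ be the bit of $e_j$, and let $j$ range over the indices for which $e_j$ and $e_{j+1}$ meet at $v$.

- *Class 1.* At a node of a vertex slider, $Q^1_v=(1-c)\sum_j j\,(b_j-b_{j+1})$, where $c$ is the sum of the bits of the claims at $v$.
- *Class 2.* At a node of a rule slider, $Q^2_v=\sum_j(\ell-j)(1-b_j)b_{j+1}$.
- *Class 3.* $Q^3_v$ is the number of conflicts at $v$, as listed next.
- *Class 4.* At a node of a vertex slider, $Q^4_v=\sum_j(\ell-j)(1-b_j)b_{j+1}$.

A *conflict* is any of the following:

- two claims at a node of a vertex slider, two locks at an edge node, or two inputs of a gate, both with bit 1;
- at the edge node of $\{x,y\}$, a lock of a rule $(x,\alpha)$ with bit 1, while the port of $X_y$ has bit $1-\alpha(y)$;
- at a gate, a first output with bit 0 and a second output with bit 1;
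- at a port node of a rule slider, a veto with bit 1, while the chain edge following the port has bit 1.

Let $\Lambda$ be an integer larger than $4\max|Q_v^i(P)|$, and put $Q_v=\sum_{i=1}^4\Lambda^{i-1}Q^i_v$. A reversal affects two nodes. Hence the highest class whose total changes determines the sign of the change in $\sum_vQ_v$. Each $Q_v$ is a polynomial of degree at most two in the indicators $[u\in P]$, with bounded integer coefficients.

A parent set is *legal* at $v$ if all four penalties at $v$ vanish. An orientation is *legal* if all its parent sets are. It is *tidy* if classes 2, 3 and 4 vanish, that is, if all sliders are sorted and there is no conflict. In a tidy orientation every node has at most three parents. The only illegal nodes are fronts of vertex sliders at which no claim has bit 1, and the penalty of such a front equals the position.

**Rewards.** We define rewards $h_v(P)$ on the legal sets.

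- The edge node of $e$ has reward $w_e$ if its two ports from vertex sliders have different bits, and 0 otherwise.
- A node of $X_x$ has reward 0 unless it is the front. If it is the front, its parent set determines the position $j$ and the rule $\tau=(x,\alpha)$ whose claim has bit 1. Let $c_\tau(j)$ be the total weight of the edges $\{x,y\}$ whose port in $X_x$, at position $j$, has bit different from $\alpha(y)$. The reward is
$$\varphi_\tau(j)=c_\tau(0)+\frac j\ell\bigl(c_\tau(\ell)-c_\tau(0)\bigr)-c_\tau(j).$$
- For a gate or a node of a rule slider, let $\mathrm{in}(v)=1$ if some input has bit 1, and $\mathrm{in}(v)=0$ otherwise. The reward is $\theta_v(1-2\,\mathrm{in}(v))$ times the number of edges with home $v$ and bit 1.

Here $\theta_v=8^{-d(v)}/L$. The number $L$ is the largest length of a chain, and $d(v)\ge1$ is the length of a longest path along wires from a vertex slider to $v$, in the direction of the computation. Put $\gamma=\frac12\min_v\theta_v$ and $A=2\max|Q_v(P)|+1$.

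In Section 5 we can prescribe scores only approximately, so we allow some error. A local score function $f$ on $G$ is a *realization* if

$$f(v,P)=C_v+\sum_{u\in P}a_{uv}-Q_v(P)+r_v(P),$$

where the $C_v$ are constants, $a_{uv}=a_{vu}\ge A$, and for some $\varepsilon>0$

$$|r_v(P)|\le\tfrac15\ \text{ for all }P,\qquad |r_v(P)-\varepsilon h_v(P)|\le\tfrac{\varepsilon\gamma}5\ \text{ for legal }P.$$

Under a realization, every addition of an edge of $G$ increases the score, and every deletion decreases it. A reversal that changes $\sum_vQ_v$ changes the score in the opposite direction.

### 4.3 Correctness

Fix a realization, the super-structure $G$, and a bound $3\le k\le\infty$.

**Lemma 2** (legal reversals). *Suppose that both ends of an edge have legal parent sets before and after its reversal.*

1. *If its home $v$ is a gate or a node of a rule slider, the score increases exactly if the new bit is $1-\mathrm{in}(v)$.*
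2. *Suppose that the edge is in the chain of $X_x$ and that both orientations are tidy. Then exactly one rule $\tau$ of $x$ has a claim with bit 1. The score increases exactly if the position moves in the direction of $\tau$.*

*Proof.* The errors in the four local scores involved sum to at most $4\varepsilon\gamma/5$. So it suffices to show that the reward changes by at least $\gamma$ in absolute value, with the stated sign.

(1) The reward at $v$ changes by $\pm\theta_v$, with the stated sign. If the edge is an input of its other end $u$, the reward at $u$ changes by at most $4\theta_u\le\theta_v/2$. Otherwise the reward at $u$ is unchanged. For a claim this holds because a front cannot be legal both with and without it.

(2) One end of the edge is the front before or after the reversal, so it has a claim with bit 1, say of $\tau=(x,\alpha)$. By (★), all locks of $\tau$ have bit 1. Since there are no conflicts, $\tau$ is unique, and the ports of the neighboring vertex sliders at these edge nodes agree with $\alpha$.

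We have $\varphi_\tau(0)=\varphi_\tau(\ell)=0$. So at both positions $j$, the slider $X_x$ and its edge nodes have total reward $c_\tau(j)+\varphi_\tau(j)$. This function is affine in $j$. As $x$ is unhappy under $\alpha$ and the weights are integers, it gains at least $1/L$ per step in the direction of $\tau$. If the edge is the read port, the reward of one inverter also changes, by at most $1/(2L)$. □

**Lemma 3** (local optima are tidy). *Let $D$ be a feasible DA​G with no improving addition or reversal. Then $D$ is a tidy orientation of $G$, and every reversal from $D$ to a tidy orientation is allowed.*

*Proof.* No edge of $G$ can be added to $D$ in an allowed way. We also use the following observation. If $e_j,e_{j+1}$ have bits $0,1$, then lowering $e_{j+1}$ decreases the slider's penalty of class 2 or 4. It removes a term $\ell-j$ and creates at most a term $\ell-j-1$.

*Wires.* Inverters have degree two, so the edges between them are present. Suppose that one of the first three inverters of a wire has exactly one parent. Reversing its output makes it a source or a sink, so this is allowed. It is improving by Lemma 2. Hence these three inverters are sources or sinks.

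One operation touches at most two of them, so all wires remain blocked after any single operation. Every wire edge is therefore present, since it could be added towards an inverter.

A conflict involving a gate input or a veto could be removed by lowering that edge. A conflict between outputs could be removed by raising the first output. These reversals point the edge to an inverter, decrease class 3 and leave class 4 unchanged. So no such conflicts exist.

*Rule sliders.* Their spacers have degree three, so the inner edges are present. Suppose that consecutive inner edges have bits $0,1$. Lowering the second blocks the segment, so it is allowed by Lemma 1. It decreases class 2 and leaves the higher classes unchanged, a contradiction. Thus the four inner bits of each segment are non-increasing, and they block it.

By Lemma 1, no operation on an outer edge or a port can now create a directed cycle. An outer edge can always be directed to its spacer. A port can always be directed to its port node: that node has no veto conflict, so it has at most two other parents. Hence the whole chain is present.

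If any consecutive chain edges have bits $0,1$, lowering the second is allowed, by the last paragraph or because it leaves its segment blocked. It creates no conflict and decreases class 2. So the rule sliders are sorted.

*Locks and claims.* Any remaining conflict involves a lock or claim with bit 1. We have just seen that lowering it is allowed. This decreases class 3 and leaves class 4 unchanged. So there are no conflicts.

*Vertex sliders.* Each spacer has at most one parent through a claim, so it can accept both its chain edges. No directed cycle can use a wire or a rule slider. As before, the inner edges are present, and their bits are non-increasing, now because of class 4. So all segments are blocked.

A missing outer edge could be added towards its spacer. A missing port could be added towards its edge node, which has at most two other parents. So the chain is present.

If consecutive chain edges have bits $0,1$, lowering the second creates no directed cycle, as before. It also respects the bound $k$. Indeed, if the second edge is a port, then the first points away from the port node, which thus has at most two other parents. The reversal decreases the highest class. So the vertex sliders are sorted, and $D$ is tidy.

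After a reversal to a tidy orientation, all wires and segments are blocked and each node has at most three parents. Such a reversal is therefore allowed. □

**Lemma 4** (decoding). *For $D$ as in Lemma 3, the cut $\sigma_D$ is locally optimal.*

*Proof.* Every reversal below leads to a tidy orientation, and so is allowed.

*(a) No front of a vertex slider has a claim with bit 1.* Suppose that one has such a claim, of a rule $\tau$. Move the position one step in the direction of $\tau$. By (★), the new front, if any, has a claim of $\tau$ with bit 1. If a port to an edge node changes, the only lock with bit 1 there belongs to $\tau$, and it constrains only the other port. So no conflict arises, and the step is improving by Lemma 2.

*(b) The vetoes are correct.* Precisely, if $\tau$ matches $\sigma_D$, then all its vetoes have bit 0. Otherwise they have bit 1, except at port nodes where the chain edge following the port has bit 1.

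To see this, consider a gate $g$ and apply Lemma 2. If $\mathrm{in}(g)=1$, all its outputs have bit 0, or else we could lower the last one with bit 1. If $\mathrm{in}(g)=0$, we could raise the first output with bit 0, unless this creates a conflict at its other end. Such a conflict is possible only for the last edge of a wire. That edge then ends in a gate that already has an input with bit 1, or in one of the excepted port nodes. By induction on the depth, every $\mathrm{in}(g)$ equals the OR of the Boolean values of its inputs under $\sigma_D$. This proves (b).

*(c) If $\tau$ does not match $\sigma_D$, then $T_\tau$ is at position 0.* Otherwise, lower its last chain edge with bit 1. By (b), the veto at the home of this edge has bit 1. By (a), both ends are legal before and after. The step is improving by Lemma 2.

*(d) No vertex slider has a front.* Suppose that $X_x$ is at position $0<j<\ell$, so that $\sigma_D(x)=0$. By (a), its class 1 penalty is $j$. Lowering $e_j$ makes this penalty $j-1$ or 0. If $e_j$ is a port, any lock with bit 1 that constrains it belongs to a matching rule by (c), and so demands bit 0. No conflict arises, and the step is improving.

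*(e) No rule matches $\sigma_D$.* Suppose that $\tau=(x,\alpha)$ does. No other rule of $x$ or of a neighbor of $x$ matches, so their sliders are at position 0. By (d), the ports of all vertex sliders agree with $\sigma_D$. By (b), the vetoes of $\tau$ have bit 0.

If the chain of $T_\tau$ has an edge with bit 0, raising the first such edge thus creates no conflict and is improving. Otherwise all claims of $\tau$ have bit 1, and moving $X_x$ one step in the direction of $\tau$ is improving. □

**Lemma 5** (simulation). *For every cut $\sigma$ one can compute a legal feasible orientation $D_\sigma$ that defines $\sigma$. Along any sequence of improving operations from $D_\sigma$, the cut $\sigma_D$ changes only by flips of unhappy vertices.*

*Proof.* Give all chain edges of $X_x$ the bit $\sigma(x)$. Give the middle edge of every wire bit 1, and all remaining edges bit 0. This orientation is legal, and all wires and segments are blocked. So it is feasible.

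No deletion is improving. If a reversal makes a legal orientation illegal, the highest class that changes increases. Indeed, classes 2 to 4 are non-negative, and class 1 is non-negative in tidy orientations. Hence all orientations in the sequence are legal.

Suppose that a step reverses the read port of $x$. By Lemma 2, it changes the bit from $\alpha(x)$ to $1-\alpha(x)$ for a rule $(x,\alpha)$ whose locks all have bit 1. Let $y$ be a neighbor of $x$. No rule of $y$ has a claim with bit 1, since its lock at $\{x,y\}$ would cause a conflict. So $X_y$ has no front, and all its ports have bit $\sigma_D(y)$. The lock at $\{x,y\}$ gives $\sigma_D(y)=\alpha(y)$. Thus $x$ was unhappy. □

*Proof of Theorem 1.* Extend $h_v$ by zero to illegal sets, and take

$$f(v,P)=A|P|-Q_v(P)+\varepsilon h_v(P),\qquad \varepsilon=\frac1{5(1+\max|h_v(P)|)}.$$

This is a realization, computable in polynomial time. Lemma 4 and (M1) give the first statement.

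By Lemmas 4 and 5, every run from $D_\sigma$ induces a Max-Cut run from $\sigma$ of no greater length. Now (M2) gives the exponential bound, and (M3) gives the third statement.

It remains to bound the treewidth. The nodes of $G$ can be assigned to vertices of $H$, boundedly many to each, so that adjacent nodes go to vertices at distance at most two. In a tree decomposition of $H$, replace each bag by the nodes assigned to its closed neighborhood. This gives a tree decomposition of $G$, which has bounded width for the graphs of Michel and Scott. □

## 5 Hardness for Scores Computed from Data

**Theorem 2.** *There is a constant $k_0$ such that the following holds for $k=\infty$ and for every $k\ge k_0$.*

1. BIC-LOCALLY OPTIMAL NETWORK *is PLS-complete.*
2. *There are tables with $n$ columns and size polynomial in $n$ on which greedy hill climbing from the empty DAG makes $2^{\Omega(n)}$ steps, however ties are broken.*
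3. *For every polynomial-time tie-breaking rule, computing the output of greedy hill climbing from the empty DAG is PSPACE-hard.*

A covariance matrix has only one parameter per pair of variables. The next lemma explains why this is enough.

**Lemma 6** (interpolation). *For each node $v$ of $G$, every real function on the legal sets at $v$ is the restriction of a polynomial of degree at most two in the indicators $[u\in P]$.*

*Proof.* It suffices to express the indicator function of each legal set.

If $v$ is not an edge node, its edges form two groups. In the first (claims or inputs), at most one bit is 1. In the second (chain edges or outputs), the bits are non-increasing. Within either group, the indicator of each permitted pattern is an affine function of the bits. We multiply the two.

At an edge node, a legal set in which a lock has bit 1 is determined by that lock and the bit of the unconstrained port. Its indicator is a product of two literals. For a legal set without such a lock, take the product of its two port literals, and subtract the indicators of the other legal sets with the same port bits. □

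BIC cannot prefer one direction of an isolated arc. We therefore provide each node with an additional parent. Let $G^+$ consist of two disjoint copies of $G$, a *hub* $o$, and, for each node $v$ of either copy, a new node $z_v$ adjacent to $v$ and $o$. It has $n=O(|W|)$ nodes and girth at least five. Thus two nodes with a common neighbor are non-adjacent and have no other common neighbor. Let $k_0\ge3$ be a constant bounding the degrees of all nodes other than $o$.

We assign a number $\psi_{uu'}$ to each pair of nodes with a common neighbor, and put

$$\Psi_v(P)=\sum_{\{u,u'\}\subseteq P}\psi_{uu'}\qquad\text{for }P\subseteq N_{G^+}(v).$$

Pairs of neighbors of $o$ get $-2$. The pair of neighbors of $z_v$ gets $-1$. For $v$ in a copy, the numbers are determined by

$$\Psi_v(P\cup\{z_v\})=A|P|-Q_v(P)+Q_v(\emptyset)\qquad\text{for }P\subseteq N_G(v).$$

The pairs containing $z_v$ carry the linear coefficients of the right side, and the other pairs carry its quadratic coefficients. The choice of $A$ gives:

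**(†)** For $v$ in a copy, $\Psi_v$ increases by at least 1 when $z_v$ is added to a nonempty set, and when any node is added to a set containing $z_v$.

**Lemma 7** (data). *Given an ordering of the edges of $G^+$, one can compute in polynomial time a table with $O(n^{10})$ rows whose BIC score, after a positive scaling and a shift, is a function $f$ with the following properties.*

1. *Adding an arc between nodes that are not adjacent in $G^+$ always decreases the score.*
2. *There are edge weights $a_{uv}$ such that, for all $P\subseteq N_{G^+}(v)$,*
$$\Bigl|f(v,P)-\sum_{u\in P}a_{uv}-\Psi_v(P)\Bigr|\le\tfrac1{10}.$$
*The weights decrease along the ordering. All weights, and all gaps between them, exceed $6\max|\Psi_v(P)|+1$.*
3. *On each copy of $G$, the function $(v,P)\mapsto f(v,P\cup\{z_v\})$ is a realization.*

*Proof.* Let $\beta=1/(Kn(n-1))$ for a sufficiently large even constant $K$, and let $N=\beta^{-5}$. Implicit constants below do not depend on $K$. Assign to the edges distinct multiples $t_{uv}\in[1,2]$ of $1/n^2$, decreasing along the ordering.

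*The correlation matrix.* For parameters with $|\xi_{uu'}-\psi_{uu'}|\le1$, define a symmetric matrix $R$ with unit diagonal by

$$R_{uv}=\beta^2t_{uv}\quad\text{for edges }uv,\qquad R_{uu'}=-\frac{\beta^3\xi_{uu'}}{2t_{uv}t_{u'v}}\quad\text{for }u,u'\text{ with common neighbor }v.$$

All other entries are zero. Then $\|R-I\|\le2n\beta^2\le1/2$. Put

$$g(v,P)=-\ln\left(1-R_{vP}R_{PP}^{-1}R_{Pv}\right),\qquad f(v,P)=\beta^{-7}\Bigl(g(v,P)-|P|\frac{\ln N}N\Bigr).$$

Up to scaling and shift, $f$ is the BIC score of any table with $N$ rows and covariance proportional to $R$.

*Property 1.* Conditioning on a set $P$ changes each remaining entry of $R$ by $O(n\beta^4)$. So non-adjacent nodes $u,v$ have partial correlation $\rho=O(\beta^3)$ given $P$. Adding $u$ to $P$ increases $g(v,P)$ by $-\ln(1-\rho^2)=O(\beta^6)$. This is less than half of $(\ln N)/N=5\beta^5\ln(1/\beta)$.

*Property 2.* Let $P\subseteq N_{G^+}(v)$, and put $s=R_{Pv}$ and $M=R_{PP}-I$. Then $\|s\|^2=O(|P|\beta^4)$ and $\|M\|=O(|P|\beta^3)$. Hence

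$$g(v,P)=s^Ts-s^TMs+O\left(\|s\|^2\|M\|^2+\|s\|^4\right).$$

With $a_{uv}=\beta^{-3}t_{uv}^2-5\beta^{-2}\ln(1/\beta)$, this becomes

$$f(v,P)=\sum_{u\in P}a_{uv}+\sum_{\{u,u'\}\subseteq P}\xi_{uu'}+\eta_{v,P}(\xi),\qquad \eta_{v,P}=O(|P|^2\beta).\tag{1}$$

The weights and their gaps are at least $\beta^{-3}/n^2$, whereas $\max|\Psi_v(P)|=O(n^2)$. We will choose $\xi=\psi+O(\beta)$. Property 2 then holds, with error at most $1/20$, for large $K$.

*Property 3.* The scores (1) at $v$ depend only on those $\xi_{uu'}$ whose common neighbor is $v$. So each node can be treated separately. At $o$ and at the nodes $z_v$, take $\xi=\psi$.

Let $v$ lie in a copy. Let $\zeta$ be the coefficient vector of a multilinear polynomial $q_\zeta$ of degree at most two on the subsets of $N_G(v)$. Obtain $\xi(\zeta)$ by adding its linear coefficients to the numbers $\psi_{uz_v}$, and its quadratic coefficients to the numbers $\psi_{uu'}$. By (1), for a constant $C_v$ that absorbs the constant term,

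$$f(v,P\cup\{z_v\})=C_v+\sum_{u\in P}(a_{uv}+A)-Q_v(P)+q_\zeta(P)+E_P(\zeta),$$

where $E_P(\zeta)=\eta_{v,P\cup\{z_v\}}(\xi(\zeta))$.

Here the matrices have bounded size. The function $g$ is analytic in $(\beta,t,\xi)$ near $\beta=0$, and $(t,\xi)$ ranges over a fixed compact set. By (1), $E_P$ is therefore $\beta$ times an analytic function. So $E_P$ and its first derivatives in $\zeta$ are $O(\beta)$ on the ball $\|\zeta\|_\infty\le1$.

Lemma 6 gives a rational linear map $J$ that takes a function on the legal sets to the coefficients of an interpolating polynomial. Since the degree of $v$ is bounded, only finitely many such maps are needed, and their norms are bounded. Let $\varepsilon=\beta/(1+\max|h_v(P)|)$, and consider

$$\zeta\ \longmapsto\ J\Bigl(\bigl(\varepsilon h_v(P)-E_P(\zeta)\bigr)_{P\text{ legal}}\Bigr).$$

For large $K$, this map sends the unit ball into a ball of radius $O(\beta)$ around zero, and it contracts distances by a factor of at least two. At its fixed point, $r_v(P)=q_\zeta(P)+E_P(\zeta)$ equals $\varepsilon h_v(P)$ on legal sets and is $O(\beta)$ on all sets. This gives Property 3. Iterating the map computes $p$ bits of the fixed point in time polynomial in $p$ and the input size.

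*The table.* The matrix $R$ is well conditioned, and $\varepsilon\gamma$ has polynomial length. So for some polynomially bounded $p$, all three properties survive changes of at most $2^{-p}$ in the off-diagonal entries of $R$.

For each pair $u<v$, choose rationals $c,c'$ with $c^2+c'^2=1$ such that $c/(n-1)$ is within $2^{-p}$ of $R_{uv}$. They can be found by bisection in the parametrization $c=2q/(1+q^2)$, $c'=(1-q^2)/(1+q^2)$. Create two rows with entries $(1,c)$ and $(0,c')$ in columns $u,v$, and zeros elsewhere.

The Gram matrix of the resulting columns has diagonal $n-1$ and off-diagonal entries $c$. Append the negatives of all rows to make the column means zero. There are now $2n(n-1)$ rows, a divisor of $N$, and we repeat them to obtain $N$ rows. □

*Proof of Theorem 2.* Use the table of Lemma 7. In a DAG whose skeleton lies in $G^+$, a reversal changes the score by the change in $\sum_v\Psi_v$, up to an error of $2/5$.

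Call a copy of $G$ *supported* if the arc $z_v\to v$ is present for each of its nodes $v$. If the skeleton lies in $G^+$, no arc leaves a supported copy. Operations on its edges are then allowed, and scored, exactly as for a realization on $G$ with no bound on the number of parents.

*Local optima.* Let $D$ be a local optimum. By Property 1, its skeleton lies in $G^+$.

The hub has at most one parent. Otherwise, reverse the arc from the parent that is last in a topological order. This is allowed, gains at least 2 in $\Psi_o$, and loses at most 1 at the other end. The bound $k$ therefore prevents no addition of an edge of $G^+$, and Property 2 shows that the skeleton is $G^+$.

If $v\to z_v\to o$ is in $D$, then $v$ has no parent. Otherwise, reversing $v\to z_v$ would be improving by (†). It is allowed because $z_v$ has no other parent.

Hence one of the two copies contains no ancestor of $o$ and has $o\to z_v$ for all its nodes $v$. If this copy had an arc $v\to z_v$, reversing it would be allowed, would gain 1 at $z_v$, and would not decrease $\Psi_v$. So the copy is supported. By Lemma 4, any supported copy defines a locally optimal cut. Together with (M1), this proves the first statement.

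*The initial phase of greedy search.* Given a cut $\sigma$, order the edges of $G^+$ as follows. The edges at $o$ come first. Then, in each copy, go through the nodes $v$ in reverse topological order of $D_\sigma$. List the edge $z_vv$, followed by the edges joining $v$ to its parents in $D_\sigma$.

By Properties 1 and 2, greedy hill climbing begins by adding the edges in exactly this order, each in some direction. Once $o$ has a parent, every further edge at $o$ is directed away from it. So in one copy, which we now fix, all arcs $o\to z_v$ are chosen.

We follow the remaining additions in this copy by induction. When the edge $z_vv$ is added, $v$ has no parent. The direction $z_v\to v$ leaves $\sum\Psi$ unchanged, whereas the opposite direction loses 1. When the edge from a parent $u$ of $v$ in $D_\sigma$ is added, $v$ has the parent $z_v$ and $u$ has no parent. The direction $u\to v$ gains at least 1 by (†), whereas the opposite direction gains nothing. In both cases the better direction creates no directed cycle, so it is chosen. After all additions, the copy is supported and oriented as $D_\sigma$.

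*The rest of the run.* From now on only reversals are improving. The copy remains supported. To see this, consider reversing one of its arcs $z_v\to v$. If $z_v$ has a parent, or $v$ has another parent, then $\sum\Psi$ decreases by at least 1. Otherwise the BIC score is exactly unchanged, since in either direction the two residual variances multiply to the same $2\times2$ determinant.

The steps within the copy thus form a run from $D_\sigma$ for a realization. By Lemmas 4 and 5, they induce a Max-Cut run from $\sigma$. As $n=O(|W|)$, the second statement follows from (M2). The copy can be identified by simulating the polynomially many initial additions, so the third statement follows from (M3). □

## 6 Larger Neighborhoods

Local search is often strengthened by enlarging the neighborhood. One can change up to $r$ arcs in a single step (Ordyniak & Szeider 2010). One can also move between Markov equivalence classes, as in greedy equivalence search with a turning phase (Hauser & Bühlmann 2012). Our bounds on the number of steps concern single operations, but the hardness of finding a local optimum carries over.

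**Corollary 2.** *For the Gaussian BIC score of a given table, it is PLS-hard to find*

1. *a DAG that cannot be improved by changing at most $r$ arcs, for any fixed $r\ge1$;*
2. *a DAG such that no Markov equivalent DAG can be improved by one addition, deletion or reversal.*

*Proof.* In both cases the DAG solves BIC-LOCALLY OPTIMAL NETWORK. □

## 7 Conclusion

Giving up global optimality does not make Bayesian structure learning tractable in the worst case. Finding a local optimum is PLS-complete, both for explicit scores with three parents per node and for the Gaussian BIC score. The standard greedy algorithm can take exponential time, and this bound is unconditional.

The long runs consist mostly of very small improvements, so an implementation with a fixed tolerance would stop earlier, at an approximate local optimum. This is unavoidable. The BIC score of a listed table is polynomially bounded in the input size, so only polynomially many steps can gain an inverse polynomial amount.

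For explicit scores, Proposition 1 and Theorem 1 classify every set of operations and every bound on the number of parents, except $k=2$ with both addition and reversal available. We leave that case open. It would also be interesting to treat discrete data, and search over equivalence classes without a turning phase.
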